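\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\poly}{\mathrm{poly}}

\title{Data Structures for Density Estimation Below Factor Three:\\
The Exponential Price of Saving Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density estimation data structure stores distributions $v_1,\dots,v_k$ over $[n]$. From $s$ samples of an arbitrary distribution $p$, it must find $v_i$ with $\|p-v_i\|_1\le C\min_j\|p-v_j\|_1+\eps$. We show that for every fixed $C<3$ the cost is governed by an \emph{exponential} function of $R=n/(\eps^2s)$, the factor by which $s$ falls short of the number of samples needed to learn $p$. Let $k$ be polynomial in $n$, $\eps$ sufficiently small and $R$ sufficiently large. Any cell-probe data structure that reads $k^{1-\Omega(1)}$ bits in $t$ probes needs $k^{\exp(\Omega(R))/t}$ cells. In an extension of the list-of-points model, polynomial space forces query cost $\Omega(k^{1-\exp(-\Omega(R))})$. For $s\le n$ and $R$ up to a small multiple of $\log n$, we match both bounds with $C=1$, up to the constant multiplying $R$ (the first bound for constant $t$). Hence, in the list model with polynomial space and small constant $\eps$, sublinear query cost takes $\Theta(n/\log\log k)$ samples, although $O(n/\log n)$ samples suffice statistically.
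\end{abstract}

\section{Introduction}

In discrete density estimation we know $k$ distributions $v_1,\dots,v_k$ over $[n]$ and observe $s$ samples from an unknown distribution $p$. The task is to report $v_i$ with
\begin{equation}\label{eq:goal}
\|p-v_i\|_1\le C\cdot\OPT+\eps,\qquad\text{where }\OPT=\min_j\|p-v_j\|_1 .
\end{equation}
Following \cite{AAC23}, the problem is \emph{proper} if $p$ is one of the $v_j$ and \emph{improper} if $p$ is arbitrary. In this introduction we assume $n^{1.01}\le k\le n^{O(1)}$.

The statistical side of the improper problem is well understood. Factor $C=3$ takes only $O(\log(k)/\eps^2)$ samples \cite{Yat85,DL01} and is achievable in time nearly linear in $k$ \cite{ABS24,Zou26}. Below $3$, the sample size must grow with $n$ \cite{BKM19,AACS26}. It can still be sublinear in $n$: for constant $\eps$, estimators of the $\ell_1$ distance need only $O(n/\log n)$ samples \cite{VV11,JHW18}, and this leads to $C=1$.

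Aamand, Andoni, Chen, Indyk, Narayanan and Silwal \cite{AAC23} introduced the data structure version, which asks for query time $o(k)$ after preprocessing. With $O(n/\eps^2)$ samples one can learn $p$ and run nearest neighbor search. It is therefore natural to measure a data structure by its saving in samples,
\[
R=\frac{n}{\eps^2 s}.
\]
For constant $\eps$ and polynomial space, two results describe what this saving costs.
\begin{itemize}
\item The data structure of \cite{AAC23} has $R=\Theta((\log k)^{1/4})$ and query time $\tilde O(n)+k^{1-\Omega(1/R)}=o(k)$. It solves the proper case, and more generally the case where $\|p-v_j\|_2\le\eps/(2\sqrt n)$ for some $j$.
\item The same authors and Xu \cite{AAC24} proved a lower bound of $k^{1-O(1/\log R)}$ on query time in the list-of-points model. It holds in the proper case, and they matched it for distributions that are uniform on half of the domain.
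\end{itemize}
The first paper asks whether its result extends to the improper case. The lower bound of the second leaves room for query time $o(k)$ with $n/\mathrm{polylog}(n)$ samples, even for $C=1$. We show that below factor $3$ the tradeoff has a different form, with $\exp(\Theta(R))$ in place of $\log R$ or $R$.

\paragraph{Our results}
Fix $C\in[1,3)$. The lower bounds assume that $\eps$ and $1/R$ are at most a sufficiently small constant.
\begin{itemize}
\item \emph{An unconditional lower bound} (Theorem~\ref{thm:main}(a)). A cell-probe data structure that reads $k^{1-\Omega(1)}$ bits in $t$ adaptive probes needs $k^{\exp(\Omega(R))/t}$ cells. For constant $\eps$ and $s=O(n/\log n)$, a constant number of such probes thus requires space $2^{n^{\Omega(1)}}$, and polynomial space requires $n^{\Omega(1)}$ probes. For $C<2$ the bound holds even if the output may be any distribution. The thresholds $3$ and $2$ are sharp (Remark~\ref{rem:sharp}).
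\item \emph{A lower bound on query cost} (Theorem~\ref{thm:main}(b)). In an extension of the list-of-points model that allows data-dependent lists, polynomial space forces query cost $\Omega(k^{1-\exp(-\Omega(R))})$. At the sample size of \cite{AAC23} this is $\Omega(k)$. So in this model their guarantee does not extend to the improper case with any $C<3$.
\item \emph{Matching upper bounds} (Theorem~\ref{thm:upper}). Suppose $s\le n$ and $R$ is at most a small multiple of $\log n$. Then $C=1$ is achievable with one probe and $k^{\exp(O(R))}$ cells. It is also achievable in the list model with polynomial space and cost $O(k^{1-\exp(-O(R))})$. For constant $\eps$ this gives an algorithm with $C=1$, polynomial preprocessing, $O(n/\log\log k)$ samples and query time $o(k)$.
\end{itemize}
For small constant $\eps$, the number of samples needed for sublinear cost in the polynomial-space list model is therefore $\Theta(n/\log\log k)$, for every $C\in[1,3)$. To our knowledge, no earlier cell-probe bound for this problem depends on the number of samples, and no earlier data structure achieves $C<3$ with both $o(n)$ samples and $o(k)$ time.

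\paragraph{Open questions}
Our $\Omega(k)$ bound holds only in the list model, which does not cover adaptive search or algebraic data structures. Our cell-probe bound covers these, but it is far smaller than $k$, and we match it only for a constant number of probes. We also do not determine the constant multiplying $R$, or how it behaves as $C\to3$.

\subsection{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $\lesssim$ hides an absolute constant. Preprocessing and query may share a random seed. A \emph{$(C,\eps)$-data structure} satisfies \eqref{eq:goal} for every dataset and every $p$, with probability at least $2/3$ over the seed and the $s$ samples. In the next two models the seed and all computation are free.

\begin{definition}[Cell-probe model]
The dataset is encoded in $S\ge2$ cells of $w$ bits. The query algorithm sees the samples and adaptively reads at most $t$ cells.
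\end{definition}

\begin{definition}[List model]\label{def:list}
Preprocessing produces lists $L_1,\dots,L_m\subseteq[k]$ and a header of $\lfloor k/10\rfloor$ bits, all of which may depend arbitrarily on the dataset. The query algorithm chooses $I\subseteq[m]$ from the samples, the seed and the header. It must return an index in $\bigcup_{j\in I}L_j$. It has \emph{cost} $T$ if $\E\sum_{j\in I}|L_j|\le T$ for every dataset and every $p$.
\end{definition}

The list-of-points model \cite{ALRW17,AAC24} is the case with no header, in which each list is the intersection of the dataset with a set fixed in advance. We use two standard tools.

\begin{theorem}[\cite{Tim51}]\label{thm:timan}
For every $L$-Lipschitz $f:[0,1]\to\R$ and integer $M\ge1$, there is a polynomial $P$ of degree at most $M$ with
$|f(y)-P(y)|\lesssim L\big(\sqrt{y(1-y)}/M+1/M^2\big)$ for all $y\in[0,1]$.
\end{theorem}

\begin{lemma}[Random hyperplanes \cite{Cha02}]\label{lem:sig}
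Let $q,u_1,\dots,u_g$ be unit vectors, $g\ge2$ and $\gamma\in(0,1)$. Let $\sig(\cdot)$ record the signs of the inner products with a suitable number $O(\gamma^{-2}\log g)$ of independent standard Gaussian vectors. With probability at least $0.99$, every $i$ minimizing the Hamming distance between $\sig(q)$ and $\sig(u_i)$ has $\langle q,u_i\rangle\ge\max_j\langle q,u_j\rangle-\gamma$.
\end{lemma}

Indeed, a bit differs with probability equal to the angle divided by $\pi$, so Hoeffding's inequality estimates all $g$ angles to within $\gamma/2$. The lemma extends to $\|u_i\|_2\le1$ by padding with one coordinate on which $q$ is zero.

\section{Motivating our construction}\label{sec:motivation}

This section is informal and is not used in the proofs. In the hard instance of \cite{AAC24}, each sample rules out half of the hypotheses. With shared randomness, one sampled element can be named in about $\log R$ bits. This explains the $\log R$ in that bound. For a stronger bound, the best hypothesis must leave no trace in a single sample.

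Such instances exist when $C<3$. Let each hypothesis be a sparse perturbation of the uniform distribution, of $\ell_1$ size $D$. Obtain $p$ from one hypothesis by adding rare, large corrections that cancel its perturbation on average. Then $p$ is at distance $D$ from that hypothesis and about $3D$ from the others, while a single sample is uniform. This idea comes from the statistical lower bounds of \cite{BKM19,AACS26}. It is not enough here, because the corrections change the collision probabilities, and a repeated element is also cheap to name.

The usual next step is to match moments \cite{VV11,WY16,JHW18,CJKL22}. This makes the laws of an element's count exponentially close in total variation, whatever the hypothesis says about that element. That does not suffice either. A count value of probability $e^{-R}$ might carry a constant amount of information, and the query algorithm can point to an element with that count using $O(R)$ bits.

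We therefore need \emph{every} count value to be uninformative: all likelihood ratios must lie in $1\pm e^{-\Omega(R)}$. Our main technical step achieves this. We smooth the distribution of the square root of the Poisson rate, and show that the resulting error is bounded at every count by a tiny multiple of another Poisson mixture. Adding a little of that mixture to the instance turns the additive error into a relative one. The proof is a contour shift; see \cite{TP23} for another use of complex analysis to compare Poisson mixtures.

\section{Main lower bound and proof intuition}\label{sec:lower}

We construct a random instance with one valid answer $i^*$, whose description is very weakly correlated with the sample counts. We then show that so weak a correlation cannot be exploited by a short address or by a small family of lists.

\begin{theorem}\label{thm:main}
For every $C\in[1,3)$ and $\tau\in(0,1)$ there is $c>0$ with the following property. Suppose that $0<\eps\le c$, that $R=n/(\eps^2s)\ge1/c$, and that $1/c\le k\le e^{cn}$.
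\begin{enumerate}
\item[(a)] Every $(C,\eps)$-data structure in the cell-probe model with $tw\le k^{1-\tau}$ satisfies
\[ t\log S\ \ge\ e^{cR}\log k .\]
\item[(b)] Every $(C,\eps)$-data structure in the list model with $m$ lists has cost
\[ T\ \ge\ \frac{k}{1000}\cdot m^{-\exp(-cR)} .\]
\item[(c)] If $C<2$, then (a) holds even if the query algorithm may output any distribution $f$ with $\|p-f\|_1\le C\cdot\OPT+\eps$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:instance} and~\ref{sec:corr} state the lemmas we need. They are proved in Appendices~\ref{app:instance} and~\ref{app:corr}, and the theorem is proved in Appendix~\ref{app:main}.

\subsection{Auxiliary lemmas for the hard instance}\label{sec:instance}

The first lemma says that once the conditional means of a Poisson rate agree, a small further change makes every count uninformative.

\begin{lemma}[Masking]\label{lem:mask}
For every $\eta\in(0,1)$ there is $c_0\in(0,1)$ such that the following holds for all $b,\kappa>0$ with $b\le c_0$ and $\kappa b^2\le c_0$. Let $\sigma$ be a random variable with support $\{-1,0,1\}$, and let $Y\in[1-b,1+b]$ satisfy $\E[Y\mid\sigma]=1$. There is a random variable $Y'\ge0$, jointly distributed with $(\sigma,Y)$, such that $\E|Y'-Y|\le\eta b$ and a count $N\sim\Pois(\kappa Y')$ satisfies
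\[
\left|\frac{\Pr[N=j\mid\sigma]}{\Pr[N=j]}-1\right|\le\exp\Big(-\frac{c_0}{\kappa b^2}\Big)
\qquad\text{for all $j\ge0$ and all values of $\sigma$.}
\]
\end{lemma}

\paragraph{One coordinate}
Let $\beta\in(0,1/10]$ be a constant that we will choose in terms of $C$. Set
\[
D=\eps/\beta,\qquad a=\eps/\beta^3,\qquad b=\eps/\beta^4,\qquad\kappa=400s/n .
\]
Let $\sigma$ equal $1$ or $-1$ with probability $\beta^2/2$ each, and $0$ otherwise. Define
\[
X=1+a\sigma,\qquad
Y=\begin{cases}X&\text{with probability }1-\beta,\\ X-b\sigma&\text{with probability }\beta.\end{cases}
\]
Then $|Y-1|\le b$, and $\E[Y\mid\sigma]=1$ because $\beta b=a$. Also $\kappa b^2=400/(\beta^8R)$. When the constant $c$ in Theorem~\ref{thm:main} is small enough, Lemma~\ref{lem:mask} applies with $\eta=\beta^4/100$. It gives $Y'$ and $N$ with
\begin{equation}\label{eq:delta}
\E|Y'-Y|\le\frac{\eps}{100},\qquad
\left|\frac{\Pr[N=j\mid\sigma]}{\Pr[N=j]}-1\right|\le\delta:=\exp\Big(-\frac{c_0\beta^8R}{400}\Big)\le\frac12 .
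\end{equation}

\paragraph{The instance}
From now on the same letters also denote vectors indexed by $x\in[n]$.
\begin{enumerate}
\item Draw $\sigma_1,\dots,\sigma_k\in\{-1,0,1\}^n$ with independent entries distributed as $\sigma$. Put $X_i=\mathbf1+a\sigma_i$ and $v_i=X_i/\|X_i\|_1$. Let $U_i$ be the support of $\sigma_i$.
\item Choose $i^*\in[k]$ uniformly. Independently for each $x$, draw $(Y(x),Y'(x),N(x))$ conditionally on $\sigma=\sigma_{i^*}(x)$. Put $p=Y'/\|Y'\|_1$, or let $p$ be uniform if $Y'=0$.
\item Write each $x$ down $N(x)$ times, shuffle, and give the first $s$ entries to the query algorithm. If $\|N\|_1<s$, abort without running it.
\end{enumerate}
Conditionally on the dataset, $i^*$, $Y$, $Y'$ and a value $\|N\|_1\ge s$, the entries in step 3 are independent samples from $p$. We regard the randomness of the shuffle as part of the seed, so that the query is the vector $N$.

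\begin{lemma}[Separation]\label{lem:sep}
Under the hypotheses of Theorem~\ref{thm:main}, with $c$ small enough in terms of $\beta$, the following hold together with probability at least $0.97$.
\begin{enumerate}
\item[(i)] $\|N\|_1\ge s$.
\item[(ii)] $\|p-v_{i^*}\|_1\le D+5\eps$, and $\|p-v_i\|_1\ge3D-8\eps$ for all $i\ne i^*$.
\item[(iii)] $\|p-Y/n\|_1\le3\eps$, $\ \|Y-\mathbf1\|_1\ge(2D-3\eps)n$, and $b\,|U_i\cap U_{i^*}|\le2\eps n$ for all $i\ne i^*$.
\end{enumerate}
\end{lemma}

\subsection{Auxiliary lemmas for weak correlation}\label{sec:corr}

Let $\mu$ be the marginal law of the vector $N$, which has full support. For a nonempty set $Q$ of count vectors and $\sigma\in\{-1,0,1\}^n$, define
\[
F_Q(\sigma)=\frac{\Pr[N\in Q\mid\sigma_{i^*}=\sigma]}{\mu(Q)} .
\]
This is the factor by which the event $N\in Q$ raises the probability of $\sigma$. Clearly $\E F_Q(\sigma_i)=1$. The pointwise bound \eqref{eq:delta} gives a hypercontractive estimate that does not depend on $n$.

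\begin{lemma}\label{lem:hyper}
For every nonempty $Q$ we have $\E\big[F_Q(\sigma_i)^{1/\delta}\big]\le1/\mu(Q)$. In particular, $\E\big[F_Q(\sigma_i)^2\big]\le\mu(Q)^{-2\delta}$.
\end{lemma}

The next two lemmas apply this estimate to the two models. They adapt the rectangle method for cell-probe bounds \cite{MNSW98,AIP06} and the use of hypercontractivity in similarity search \cite{PTW10,ALRW17,AK20}.

\begin{lemma}\label{lem:comm}
Let $k\ge10$. Suppose Alice holds $N$ and Bob holds $\sigma_1,\dots,\sigma_k$. Consider a deterministic protocol in which they send at most $\ell_A$ and $\ell_B$ bits, respectively. If the transcript determines a guess that equals $i^*$ with probability at least $0.6$, then
\[
\ell_B+5\ \ge\ \frac{k-1}{2000}\cdot2^{-2\delta\ell_A}.
\]
\end{lemma}

\begin{lemma}\label{lem:list}
Let $k\ge40$. Suppose a list data structure with $m$ lists and cost $T$ selects a list containing $i^*$ with probability at least $0.6$. Then $T\ge k\,m^{-2\delta}/1000$.
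\end{lemma}

\paragraph{Putting the lemmas together}
For small $\beta$, Lemma~\ref{lem:sep} makes $i^*$ the only valid answer. Part (b) of the theorem then follows from Lemma~\ref{lem:list}. For part (a), Alice sends addresses and Bob returns cells. Bob sends far fewer than $k$ bits, so Lemma~\ref{lem:comm} forces Alice to send $\Omega(\log(k)/\delta)$ bits. For part (c), the uniform distribution is at distance about $2D$ from $p$. An output that does better must deviate from uniform mostly on $U_{i^*}$, and then $O(\log k)$ further bits identify $i^*$.

\begin{remark}[The thresholds are sharp]\label{rem:sharp}
Let $\eps$ be a small constant, $n^{1.01}\le k\le n^{O(1)}$ and $s=\Theta(n/\log n)$. Parts (a) and (c) show that one probe into cells of $O(n\log n)$ bits needs $2^{n^{\Omega(1)}}$ cells. On the other hand, $\mathrm{polylog}(n)$ samples suffice for $C=3$ \cite{DL01}, and for $C=2$ with arbitrary output \cite[Theorem~9]{BKM19}. Tabulating the rounded answer for every such sample gives one probe and $2^{\mathrm{polylog}(n)}$ cells.
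\end{remark}

\begin{remark}[The $\ell_2$ promise of \cite{AAC23}]
The promise $\|p-v_j\|_2\le\eps'/(2\sqrt n)$ implies $\OPT\le\eps'/2$, and one might hope that the latter is enough to find a hypothesis within distance $\eps'$ quickly. Take $\beta=1/24$ and $\eps'=58\eps$. In Lemma~\ref{lem:sep}, $\OPT\le\eps'/2$ and only $v_{i^*}$ is within $\eps'$ of $p$. So the proofs of (a) and (b) apply even when correctness is required only under this $\ell_1$ promise. In (b), the cost is still measured over all $p$.
\end{remark}

\section{Matching the lower bound with factor one}\label{sec:upper}

We now show that the exponential dependence on $R$ can be attained, even for $C=1$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c'>0$ such that the following holds for $\eps\in(0,1)$, $k\ge2$, $s\le n$ and $R\le c'\log(n/\log k)$.
\begin{enumerate}
\item[(a)] There is a $(1,\eps)$-data structure with one probe and $k^{\exp(O(R))}$ cells of $\lceil\log_2k\rceil$ bits.
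\item[(b)] For every $\rho\in(0,1]$ there is a $(1,\eps)$-data structure in the list model with at most $k^{1+\rho}$ singleton lists and cost $T=O\big(k^{1-\rho\exp(-O(R))}\big)$. If $k\ge n$, it can be implemented on a real RAM with preprocessing time $\poly(k)$, space $O(k^{1+\rho})+e^{O(R)}nk\log k$ and query time $e^{O(R)}(n+T)\log k$.
\end{enumerate}
\end{theorem}

Write $W(v)=\sum_x\min(p(x),v(x))$, so that $\|p-v\|_1=2-2W(v)$. We estimate $W(v)$ by polynomial approximation, in the manner of \cite{VV11,JHW18}. The point is that degree $O(R)$ suffices, and that the estimate is an inner product between a vector built from $v$ and a vector built from the samples.

Let $K=\lceil10n/\eps\rceil$. If the entries of a distribution $v$ are multiples of $1/K$, define $u_v\in\{0,1\}^{[n]\times[K]}$ by $u_v(x,l)=\mathbf1[l\le Kv(x)]$. Note that $\|u_v\|_2=\sqrt K$.

\begin{lemma}\label{lem:embed}
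Under the hypotheses of Theorem~\ref{thm:upper}, there is a map from $s$ samples to vectors $q\in\R^{[n]\times[K]}$ with the following properties. The vector $q$ always has at most $n\cdot\poly(R)$ nonzero entries and satisfies $\sqrt K\|q\|_2\le H$, for a number $1\le H\le e^{O(R)}$. For any $p$ and any distributions $v_1,\dots,v_k$ whose entries are multiples of $1/K$, with probability at least $0.99$,
\[
|\langle q,u_{v_i}\rangle-W(v_i)|\le\eps/10\qquad\text{for all }i\in[k].
\]
\end{lemma}

It remains to maximize an inner product of unit vectors up to error $e^{-O(R)}$. As in \cite{KOR00}, we tabulate the answer for every value of a short sketch. One table for the whole dataset gives (a), and one table per small group of hypotheses gives (b). The proofs are in Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:threshold}
Fix $C\in[1,3)$ and a sufficiently small constant $\eps>0$, and let $n^{1.01}\le k\le n^{O(1)}$. Every $(C,\eps)$-data structure in the list model with $\poly(k)$ lists and cost $o(k)$ needs $\Omega(n/\log\log k)$ samples. Conversely, $O(n/\log\log k)$ samples suffice for such a structure with $C=1$, polynomial preprocessing and total query time $o(k)$.
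\end{corollary}

\begin{proof}
If $R\ge c^{-1}\log\log k$ and $m=\poly(k)$, then $m^{\exp(-cR)}=O(1)$, so Theorem~\ref{thm:main}(b) gives $T=\Omega(k)$. For the converse, take $\rho=1$ and let $R$ be so small a multiple of $\log\log k$ that all factors $e^{O(R)}$ in Theorem~\ref{thm:upper} are at most $\sqrt{\log k}$. The query time is then $O\big((n+ke^{-\sqrt{\log k}})\log^{3/2}k\big)=o(k)$.
\end{proof}

\section{Conclusion}

In the parameter range covered by both theorems, every fixed factor $C\in[1,3)$ has a tradeoff of the same form. The space exponent for one probe is $\exp(\Theta(R))$, and the saving in the query exponent in the polynomial-space list model is $\exp(-\Theta(R))$. For small constant $\eps$, this leaves a range of sample sizes, from about $n/\log n$ to about $n/\log\log k$, in which a near-best hypothesis can be identified but such a list structure must scan a constant fraction of the dataset. It would be interesting to know whether the masking lemma gives similar bounds for other tolerant testing problems with limited communication or memory.

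\begin{thebibliography}{99}\small

\bibitem{AACS26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, and S.~Silwal. How fast can you find a good hypothesis? \emph{COLT}, 2026. arXiv:2509.03734.

\bibitem{AAC23} A.~Aamand, A.~Andoni, J.~Y. Chen, P.~Indyk, S.~Narayanan, and S.~Silwal. Data structures for density estimation. \emph{ICML}, 2023. arXiv:2306.11312.

\bibitem{AAC24} A.~Aamand, A.~Andoni, J.~Y. Chen, P.~Indyk, S.~Narayanan, S.~Silwal, and H.~Xu. Statistical-computational trade-offs for density estimation. \emph{NeurIPS}, 2024. arXiv:2410.23087.

\bibitem{AK20} T.~D. Ahle and J.~B.~T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. \emph{FOCS}, 2020.

\bibitem{ABS24} M.~Aliakbarpour, M.~Bun, and A.~Smith. Optimal hypothesis selection in (almost) linear time. \emph{NeurIPS}, 2024.

\bibitem{AIP06} A.~Andoni, P.~Indyk, and M.~P\u{a}tra\c{s}cu. On the optimality of the dimensionality reduction method. \emph{FOCS}, 2006.

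\bibitem{ALRW17} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.

\bibitem{BKM19} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019. arXiv:1902.05876.

\bibitem{CJKL22} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. \emph{COLT}, 2022. arXiv:2106.13414.

\bibitem{Cha02} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.

\bibitem{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{JHW18} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 2018.

\bibitem{KOR00} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM Journal on Computing}, 2000.

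\bibitem{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 1998.

\bibitem{PTW10} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.

\bibitem{TP23} A.~Teh and Y.~Polyanskiy. Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735, 2023.

\bibitem{Tim51} A.~F. Timan. A strengthening of Jackson's theorem on the best approximation of continuous functions by polynomials on a finite segment of the real axis. \emph{Doklady Akademii Nauk SSSR}, 1951.

\bibitem{VV11} G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.

\bibitem{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 2016.

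\bibitem{Yat85} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 1985.

\bibitem{Zou26} L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs of Section~\ref{sec:instance}}\label{app:instance}

Write $P_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and define the entire functions
\[
G(z)=\Big(\frac{\sin(z/8)}{z/8}\Big)^4,\qquad\psi(z)=\frac{\sin z}{\pi z}\,G(z).
\]
We first show that convolution with $\psi$, on the square-root scale, nearly preserves every Poisson probability.

\begin{lemma}\label{lem:contour}
We have $\int_\R\psi=1$. Moreover, let $V\ge8$ and $\Delta=(8V)^{-1/2}$. Let $\xi$ have density $\frac{2V^3}{\pi}(x^2+V^2)^{-2}$ on $\R$, so that $\E\xi^2=V^2$. For all $u\in\R$ and all integers $j\ge0$,
\[
\left|\int_\R P_j\big((u+\Delta x)^2\big)\psi(x)\,dx-P_j(u^2)\right|
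\le e^{-V/4}\;\E\,P_j\big((u+\Delta\xi)^2+\Delta^2V^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be entire, with $|\Phi(z)|=O(|z|^{-4})$ as $z\to\infty$ in the strip $|\operatorname{Im}z|\le V$. Move the integral of $\Phi(z)\sin z/(\pi z)$ from $\R$ to $\R-iV$ and write $\sin z=(e^{iz}-e^{-iz})/(2i)$. Then move the term containing $e^{iz}$ up to $\R+iV$, crossing the pole at $0$. This gives
\begin{equation}\label{eq:residue}
\int_\R\Phi(x)\frac{\sin x}{\pi x}\,dx-\Phi(0)
=\frac1{2\pi i}\int_{\R+iV}\frac{\Phi(z)e^{iz}}z\,dz-\frac1{2\pi i}\int_{\R-iV}\frac{\Phi(z)e^{-iz}}z\,dz .
\end{equation}
In both integrals on the right, the exponential has modulus $e^{-V}$ and $|z|\ge V$. Since $|\sin z|\le e^{|\operatorname{Im}z|}$, we also have
\[
|G(x\pm iV)|\le8^4e^{V/2}(x^2+V^2)^{-2}.
\]
Taking $\Phi=G$ and letting $V\to\infty$ shows that $\int\psi=1$.

For real $x$ and $y$ we have the identity
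\[
\big|P_j\big((x+iy)^2\big)\big|=\frac{e^{-x^2+y^2}(x^2+y^2)^j}{j!}=e^{2y^2}P_j(x^2+y^2).
\]
In particular $P_j((u+\Delta z)^2)$ is bounded on the strip, so \eqref{eq:residue} applies to $\Phi(z)=P_j((u+\Delta z)^2)G(z)$. Its right side has modulus at most
\[
\frac{e^{-V}}{\pi V}\cdot e^{2\Delta^2V^2}\cdot8^4e^{V/2}\cdot\frac{\pi}{2V^3}\cdot\E\,P_j\big((u+\Delta\xi)^2+\Delta^2V^2\big).
\]
As $2\Delta^2V^2=V/4$, the factor before the expectation is $\frac12(8/V)^4e^{-V/4}\le e^{-V/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
We will choose $B\ge1$ large in terms of $\eta$, and then $c_0$ small in terms of $B$ and $\eta$. Set
\[
h=Bb,\qquad\Delta=h\sqrt\kappa,\qquad V=\frac1{8\Delta^2}=\frac1{8B^2\kappa b^2}\ge\frac1{8B^2c_0}.
\]
We may therefore assume that $h\le1$ and that $V$ is as large as we need. For a finite measure $\pi$ on $[0,\infty)$, write $\pi[j]=\int P_j(\kappa y)\,d\pi(y)$. Let $\pi_\sigma$ be the law of $Y$ given $\sigma$.

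\emph{Step 1: a small signed correction.}
Let $d(y)=(\sqrt y-1)/h$, so that $y=(1+h\,d(y))^2$. On $[1-b,1+b]$ we have $|d|\le b/h=1/B$. Since $\pi_\sigma$ has mean $1$,
\[
\big|\E_{\pi_\sigma}d\big|=\frac h2\,\E_{\pi_\sigma}d^2\le\frac1{2B^2}.
\]
For $z\in\R$ define $r_\sigma(z)=\E_{y\sim\pi_\sigma}\psi(z-d(y))-\psi(z)$. Then $\int r_\sigma=0$. On the strip $|\operatorname{Im}z|\le1$ we have $|\psi(z)|\lesssim(1+|z|)^{-5}$. By Cauchy's estimates, $\psi'$ and $\psi''$ obey the same bound on $\R$. Taylor's theorem now gives an absolute constant $K_0$ such that
\[
|r_\sigma(z)|\le|\psi'(z)|\,\big|\E_{\pi_\sigma}d\big|+\tfrac12\E_{\pi_\sigma}d^2\sup_{|z'-z|\le1}|\psi''(z')|
\le\bar r(z):=\frac{K_0}{B^2(1+|z|)^{5}} .
\]
Let $\omega$ and $\omega_\sigma$ be the images of $\bar r(z)\,dz$ and $(\bar r(z)-r_\sigma(z))\,dz$ under the map $z\mapsto(1+hz)^2$. These are nonnegative measures of the same total mass, and $\omega_\sigma\le2\omega$.

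\emph{Step 2: the remaining error.}
Draw $Y_*$ from the uniform mixture of $\pi_{-1},\pi_0,\pi_1$ and the point mass at $1$. Let $\xi$ be as in Lemma~\ref{lem:contour}, independent of $Y_*$. Let $\Lambda$ be the law of $(\sqrt{Y_*}+h\xi)^2+h^2V^2$. Lemma~\ref{lem:contour} with $u=\sqrt{\kappa y}$ and the substitution $z=x+d(y)$ gives
\[
\left|\int_\R P_j\big(\kappa(1+hz)^2\big)\psi(z-d(y))\,dz-P_j(\kappa y)\right|
\le e^{-V/4}\,\E\,P_j\big(\kappa((\sqrt y+h\xi)^2+h^2V^2)\big).
\]
Average this over $y\sim\pi_\sigma$ and compare with the case $y=1$. The two integrals differ by $\omega[j]-\omega_\sigma[j]$, and the two right sides come from two of the four components of $\Lambda$. Hence
\begin{equation}\label{eq:additive}
\big|\pi_\sigma[j]+\omega_\sigma[j]-P_j(\kappa)-\omega[j]\big|\le4e^{-V/4}\Lambda[j]\qquad\text{for all }j\ge0 .
\end{equation}

\emph{Step 3: from additive to relative error.}
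Let $Z=1+\int\bar r+e^{-V/8}$. Given $(\sigma,Y)$, set $Y'=Y$ with probability $1/Z$. Otherwise draw $Y'$ from the probability measure $(\omega_\sigma+e^{-V/8}\Lambda)/(Z-1)$. Then
\[
Z\Pr[N=j\mid\sigma]=\pi_\sigma[j]+\omega_\sigma[j]+e^{-V/8}\Lambda[j].
\]
By \eqref{eq:additive}, this is within a factor $1\pm4e^{-V/8}$ of the positive number $P_j(\kappa)+\omega[j]+e^{-V/8}\Lambda[j]$, which does not depend on $\sigma$. By averaging, the same holds for $Z\Pr[N=j]$. For large $V$ and $c_0\le1/(128B^2)$ we obtain
\[
\left|\frac{\Pr[N=j\mid\sigma]}{\Pr[N=j]}-1\right|\le16e^{-V/8}\le e^{-V/16}\le\exp\Big(-\frac{c_0}{\kappa b^2}\Big).
\]

\emph{Step 4: the size of the change.}
Since $|Y-1|\le b$ and $Z\ge1$,
\[
\E|Y'-Y|\le\int(|y-1|+b)\,d\big(2\omega+e^{-V/8}\Lambda\big)(y).
\]
As $b\le h\le1$, we have $|(1+hz)^2-1|+b\le h(1+|z|)^2$. The integral against $2\omega$ is therefore at most $2K_0h/B^2=2K_0b/B$. Using $2\sqrt{Y_*}\le3$ and $\E|\xi|\le V$, the integral against $\Lambda$ is at most $2b+3hV+2h^2V^2\le7hV^2$. Thus
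\[
\E|Y'-Y|\le\big(2K_0/B+7BV^2e^{-V/8}\big)\,b .
\]
Choose $B$ so that the first term in parentheses is at most $\eta/2$. Then choose $c_0$ so that the second is at most $\eta/2$ for all $V\ge1/(8B^2c_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For one coordinate, direct calculation gives
\[
\E X=\E Y=1,\qquad\E|X-1|=\E|Y-X|=D,\qquad\E|Y-1|=2(1-\beta)D=2D-2\eps .
\]
Let $\tilde X=1+a\tilde\sigma$ be an independent copy of $X$. When $\tilde\sigma=0$ we have $|Y-\tilde X|=|Y-1|$. When $\sigma=0$ and $\tilde\sigma\ne0$ we have $|Y-\tilde X|=a$. These events are disjoint, so
\[
\E|Y-\tilde X|\ge(1-\beta^2)(3-2\beta)D\ge3D-3\eps .
\]
Also $b\Pr[\sigma\ne0,\ \tilde\sigma\ne0]=b\beta^4=\eps$.

Condition on $i^*$. Consider the averages over $x\in[n]$ of $Y(x)$, of $|Y(x)-1|$, of $X_i(x)$ and $|Y(x)-X_i(x)|$ for each $i$, and of $b\,\mathbf1[x\in U_i\cap U_{i^*}]$ for each $i\ne i^*$. There are at most $4k$ of them. Each has $n$ independent terms lying in an interval of length at most $2b$. By Hoeffding's inequality, all are within $\eps$ of their means except with probability $8k\exp(-\beta^8n/2)$. This is at most $0.01$ for small $c$, since $n\ge c^{-1}\log k$. By \eqref{eq:delta} and Markov's inequality, $\|Y'-Y\|_1\le\eps n$ except with probability $0.01$.

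Assume both events. Then $\|v_i-X_i/n\|_1=|1-\|X_i\|_1/n|\le\eps$ for every $i$. Similarly $\|p-Y'/n\|_1=|1-\|Y'\|_1/n|\le2\eps$, so $\|p-Y/n\|_1\le3\eps$. It follows that $\|p-v_i\|_1$ is within $5\eps$ of $\E|Y(x)-X_i(x)|$. This proves (ii), and the remaining claims in (iii) are among the concentration bounds above.

Finally, given $Y'$, the total $\|N\|_1$ is Poisson with mean $\kappa\|Y'\|_1\ge400s(1-2\eps)\ge200s$. By Chebyshev's inequality it is below $s$ with probability less than $0.01$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:corr}}\label{app:corr}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Let $r=1/(1-\delta)$. We claim that all bounded nonnegative functions $f$ and $g$ satisfy
\begin{equation}\label{eq:twofunction}
\E\big[f(\sigma_{i^*})g(N)\big]\le\|f\|_r\|g\|_r ,
\end{equation}
where the norms are taken under the marginal laws.

First let $n=1$, and normalize so that $\E f=\E g=1$. Put $J(\sigma,j)=\Pr[N=j\mid\sigma]/\Pr[N=j]-1$. Then $|J|\le\delta$, and $J$ has mean zero in each variable separately. Writing $\E_\otimes$ for expectation under the product of the marginals,
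\[
\E[fg]=1+\E_\otimes\big[J\cdot(f-1)(g-1)\big]\le1+\delta\|f-1\|_1\|g-1\|_1 .
\]
Jensen's inequality under the density $f$ gives $\log\E f^r\ge(r-1)\E[f\log f]$. Together with Pinsker's inequality, this yields
\[
\log\|f\|_r\ge\delta\,\E[f\log f]\ge\tfrac\delta2\|f-1\|_1^2 .
\]
The same holds for $g$. Hence $\|f\|_r\|g\|_r\ge\exp(\delta\|f-1\|_1\|g-1\|_1)$, which proves \eqref{eq:twofunction} for $n=1$.

For general $n$, the pairs $(\sigma_{i^*}(x),N(x))$ are independent. Condition on the first $n-1$ pairs and apply the case $n=1$ to the last. This replaces $f$ and $g$ by their $r$-norms in the last coordinate, and induction finishes the proof of \eqref{eq:twofunction}.

Now take $g=\mathbf1_Q$. Then \eqref{eq:twofunction} reads $\E[fF_Q]\le\|f\|_r\,\mu(Q)^{-\delta}$ for all $f\ge0$. The exponent conjugate to $r$ is $1/\delta\ge2$, so $\|F_Q\|_2\le\|F_Q\|_{1/\delta}\le\mu(Q)^{-\delta}$.
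\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
Suppose the inequality fails. Let $\nu$ be the law of Bob's input. The inputs that lead to a given transcript form a rectangle $Q\times\mathcal B$. Call it \emph{large} if $\mu(Q)\ge2^{-\ell_A}/10$ and $\nu(\mathcal B)\ge2^{-\ell_B}/10$.

For a fixed input of Bob there are at most $2^{\ell_A}$ transcripts, so those with $\mu(Q)<2^{-\ell_A}/10$ have total $\mu$-measure at most $0.1$. The same argument applies with the roles exchanged. Hence the large rectangles have total $(\mu\times\nu)$-measure at least $0.8$.

Fix a large rectangle, and let $i_0$ be its guess. Under $\nu$, the variables $F_Q(\sigma_i)$ for $i\ne i_0$ are independent and nonnegative with mean $1$. By Lemma~\ref{lem:hyper}, their second moment is at most $\Gamma:=10\cdot2^{2\delta\ell_A}$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\E e^{-\lambda F_Q(\sigma_i)}\le\exp(-\lambda+\lambda^2\Gamma/2)$ for $\lambda\ge0$. Taking $\lambda=0.1/\Gamma$ gives
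\[
\Pr_\nu\Big[\sum_{i\ne i_0}F_Q(\sigma_i)\le0.9(k-1)\Big]\le\exp\Big(-\frac{k-1}{200\Gamma}\Big)\le e^{-\ell_B-5}\le\frac{\nu(\mathcal B)}{10}.
\]
So in the actual instance, the probability that the input lies in this rectangle and $i^*\ne i_0$ is
\[
\E_\nu\Big[\mathbf1_{\mathcal B}\cdot\frac1k\sum_{i\ne i_0}\mu(Q)F_Q(\sigma_i)\Big]
\ge0.9\,\nu(\mathcal B)\cdot\frac{0.9(k-1)}k\,\mu(Q)\ge0.7\,\mu(Q)\nu(\mathcal B).
\]
Summing over the large rectangles, the guess is wrong with probability at least $0.56$. This contradicts the success probability $0.6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Fix the seed. For each possible header $\chi$, let $Q_j^\chi$ be the set of count vectors on which list $j$ is selected. These sets do not depend on the dataset. Omitting empty sets, define
\[
\Psi_\chi(\sigma)=\sum_j\mu(Q_j^\chi)\,F_{Q_j^\chi}(\sigma)^{1/\delta}.
\]
Lemma~\ref{lem:hyper} gives $\E\Psi_\chi(\sigma_i)\le m$. Call $i$ \emph{bad for $\chi$} if $\Psi_\chi(\sigma_i)>100m$. For fixed $\chi$, the indices are bad independently, each with probability at most $0.01$. By a Chernoff bound and a union bound, the probability that some header has at least $k/10$ bad indices is at most $2^{k/10}(e/10)^{k/10}\le0.1$. Since $i^*$ is independent of the dataset, it is bad for the actual header with probability at most $0.2$.

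Now also fix the dataset, and with it the header and the lists. Drop $\chi$ from the notation, call an index \emph{good} if it is not bad, and put $T_0=\sum_j|L_j|\,\mu(Q_j)$. By a union bound and H\"older's inequality, the probability that $i^*$ is good and lies in a selected list is at most
\[
\frac1k\sum_j\sum_{\text{good }i\in L_j}\mu(Q_j)F_{Q_j}(\sigma_i)
\le\frac1k\,T_0^{1-\delta}\Big(\sum_{\text{good }i}\Psi(\sigma_i)\Big)^\delta
\le\Big(\frac{T_0}k\Big)^{1-\delta}(100m)^\delta .
\]
The number $T_0$ is the expected cost when $N\sim\mu$ is drawn independently of the dataset. Such a query either aborts or consists of $s$ samples from a random distribution $p$ that is independent of the seed. Hence $\E T_0\le T$ by Definition~\ref{def:list}. Averaging over the seed and the dataset, Jensen's inequality gives
\[
0.6\le0.2+(T/k)^{1-\delta}(100m)^\delta .
\]
Since $\delta\le1/2$, we conclude that $T/k\ge0.16\,(100m)^{-2\delta}\ge m^{-2\delta}/1000$.
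\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For (a) and (b) take $\beta=(3-C)/24$. Then $(3-C)D=24\eps$, so
\[
3D-8\eps>C(D+5\eps)+\eps .
\]
On the event of Lemma~\ref{lem:sep}, the only valid answer is thus $i^*$. Any $(C,\eps)$-data structure returns it with probability at least $0.97\cdot\frac23>0.6$. By \eqref{eq:delta}, $\delta=e^{-c_1R}$ for some $c_1>0$ depending only on $\beta$.

\emph{Part (b).} For small $c$ and $R\ge1/c$ we have $2\delta\le e^{-cR}$. The claim follows from Lemma~\ref{lem:list}.

\emph{Part (a).} Fix a seed for which the success probability is at least $0.6$. Alice runs the query algorithm and sends each address, Bob returns the cell, and Alice finally announces the answer. This protocol has
\begin{equation}\label{eq:bits}
\ell_A\le2t\log_2S+O(\log k),\qquad\ell_B\le k^{1-\tau}+O(\log k).
\end{equation}
For large $k$, Lemma~\ref{lem:comm} gives $2^{2\delta\ell_A}\ge k^{\tau/2}$. Therefore
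\[
t\log S\ge\Big(\frac\tau8e^{c_1R}-O(1)\Big)\log k\ge e^{cR}\log k
\]
when $c$ is small enough and $R\ge1/c$.

\emph{Part (c).} Take $\beta=(2-C)/20$ instead, so that $(2-C)D=20\eps$. Suppose that the event of Lemma~\ref{lem:sep} holds and that the output $f$ is valid. Then
\[
\|f-Y/n\|_1\le C(D+5\eps)+\eps+3\eps\le CD+14\eps .
\]
Let $z$ be the vector $nf-\mathbf1$ with its entries clipped to $[-b,b]$. Clipping does not increase the distance to $Y-\mathbf1$. Since $Y-\mathbf1$ vanishes outside $U_{i^*}$,
\[
\sum_{x\in U_{i^*}}|z(x)|-\sum_{x\notin U_{i^*}}|z(x)|
\ \ge\ \|Y-\mathbf1\|_1-\|z-(Y-\mathbf1)\|_1
\ \ge\ \big((2-C)D-17\eps\big)n=3\eps n .
\]
For $i\ne i^*$, Lemma~\ref{lem:sep}(iii) gives $\sum_{x\in U_i}|z(x)|\le\sum_{x\notin U_{i^*}}|z(x)|+2\eps n$. Hence
\[
\langle|z|,\mathbf1_{U_{i^*}}\rangle\ge\langle|z|,\mathbf1_{U_i}\rangle+\eps n .
\]
Put $q=|z|/\|z\|_2$ and $u_i=\mathbf1_{U_i}/\sqrt n$. As $\|z\|_2\le b\sqrt n$, we get $\langle q,u_{i^*}\rangle\ge\langle q,u_i\rangle+\beta^4$ for all $i\ne i^*$.

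After simulating the query algorithm, Alice sends $\sig(q)$ from Lemma~\ref{lem:sig} with $\gamma=\beta^4/2$, using fresh shared randomness. Bob announces the index with the nearest signature. This is $i^*$ with probability at least $0.97\cdot\frac23\cdot0.99>0.6$. The protocol satisfies \eqref{eq:bits} with constants depending on $C$, so we can fix the randomness and finish as in (a).
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:upper}}\label{app:upper}

Since $s\le n$ and $\eps<1$, both $n/s$ and $1/\eps^2$ lie in $[1,R]$. In particular $K/s\le\poly(R)$.

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $M=\lceil K_1R\rceil$ for a large absolute constant $K_1$. Let $N(x)\sim\mathrm{Bin}(s,p(x))$ be the number of samples equal to $x$, and put $\lambda(x)=sp(x)$.

\emph{The estimator.}
For $0<\theta\le M$, the function $y\mapsto\min(\theta,-M\log y)$ is $eM$-Lipschitz on $[0,1]$. Theorem~\ref{thm:timan} gives coefficients $\alpha_{\theta,l}$ with
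\begin{equation}\label{eq:poly}
\Big|\sum_{l=0}^M\alpha_{\theta,l}\,y^l-\min(\theta,-M\log y)\Big|\lesssim\sqrt{1-y}+\frac1M\qquad\text{for }y\in[0,1].
\end{equation}
This polynomial is $O(M)$ on $[0,1]$, so its coefficients in the shifted Chebyshev basis are $O(M)$. The absolute values of the monomial coefficients of the $l$th shifted Chebyshev polynomial sum to at most $6^l$. Hence there is a number $A$, with $M\le A\le e^{O(R)}$, such that $\sum_l|\alpha_{\theta,l}|\le A$ for all $\theta$. With the convention $0^0=1$, define
\[
\varphi_\theta(j)=
\begin{cases}
0,&\theta=0,\\
\sum_{l=0}^M\alpha_{\theta,l}(1-l/M)^j,&0<\theta\le M,\\
\min(\theta,j),&\theta>M,
\end{cases}
\qquad\quad
\widehat W(v)=\frac1s\sum_x\varphi_{sv(x)}(N(x)).
\]
Note that $|\varphi_\theta|\le A$ whenever $\theta\le M$.

\emph{Bias.}
For $z\in[0,1]$ we have $\E(1-z)^{N(x)}=(1-zp(x))^s$. The standard inequality $0\le e^{-y}-(1-y/s)^s\le y^2e^{-y}/s\le y/s$, valid for $0\le y\le s$, shows that this is within $p(x)$ of $e^{-z\lambda(x)}$. Applying \eqref{eq:poly} at $y=e^{-\lambda(x)/M}$, we get for $\theta\le M$ that
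\[
\big|\E\varphi_\theta(N(x))-\min(\theta,\lambda(x))\big|\lesssim\sqrt{\lambda(x)/M}+1/M+A\,p(x).
\]
For $\theta>M$, the left side is at most $\E|N(x)-\lambda(x)|\le\sqrt{\lambda(x)}$. At most $s/M$ elements have $sv(x)>M$. Summing over $x$ and using Cauchy--Schwarz with $\sum_x\lambda(x)=s$,
\[
\big|\E\widehat W(v)-W(v)\big|\lesssim\sqrt{\frac n{sM}}+\frac n{sM}+\frac1{\sqrt M}+\frac As\lesssim\frac\eps{\sqrt{K_1}}+\frac As .
\]
We have $\eps^2s=n/R$ and $n/\log k\ge e^{R/c'}$. For any given absolute constant $K_2$, a small enough $c'$ therefore ensures that
\begin{equation}\label{eq:enough}
\eps^2s\ge K_2A^2\log k .
\end{equation}
For large $K_1$ and $K_2$, the bias is at most $\eps/20$.

\emph{Concentration.}
Replacing one sample changes two counts by one each, and so changes $\widehat W(v)$ by at most $4A/s$. McDiarmid's inequality gives
\[
\Pr\big[|\widehat W(v)-\E\widehat W(v)|>\eps/20\big]\le2\exp\Big(-\frac{\eps^2s}{3200A^2}\Big).
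\]
By \eqref{eq:enough} this is at most $0.01/k$. So with probability at least $0.99$, all $k$ estimates have error at most $\eps/10$.

\emph{The query vector.}
For $x\in[n]$ and $l\in[K]$, set
\[
q(x,l)=\frac1s\Big(\varphi_{sl/K}(N(x))-\varphi_{s(l-1)/K}(N(x))\Big).
\]
The sum over $l\le Kv(x)$ telescopes, so $\langle q,u_v\rangle=\widehat W(v)$. The difference in parentheses has absolute value at most $2A$ if both subscripts are at most $M$, and at most $s/K\le1$ if both exceed $M$. In the remaining case it is at most $A+M+1\le3A$. It vanishes when $s(l-1)/K>\max(M,N(x))$. Hence the number of nonzero entries is at most
\[
\sum_x\Big(1+\frac Ks\big(M+N(x)\big)\Big)\le n\cdot\poly(R).
\]
It follows that $\sqrt K\|q\|_2\le(3A/s)\sqrt{Kn\cdot\poly(R)}\le e^{O(R)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Round each $v_i$ to a distribution whose entries are multiples of $1/K$, changing every entry by at most $1/K$. This moves it by at most $\eps/10$ in $\ell_1$. It therefore suffices to solve the rounded instance with additive error $0.8\eps$.

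On the event of Lemma~\ref{lem:embed}, any index with $\langle q,u_{v_i}\rangle\ge\max_j\langle q,u_{v_j}\rangle-\eps/5$ has $W(v_i)\ge\max_jW(v_j)-0.4\eps$, which is the required guarantee. If $q=0$, every index qualifies. Otherwise normalize $q$ and the $u_{v_i}$ to unit length, and put $\gamma=\eps/(10H)\ge e^{-O(R)}$. It suffices to maximize the normalized inner product to within $2\gamma$.

\emph{Part (a).} Apply Lemma~\ref{lem:sig} with $g=k$. For each of the $k^{O(1/\gamma^2)}$ possible signatures, store the index whose signature is nearest. The query reads the cell with address $\sig(q)$. It succeeds with probability at least $0.98$.

\emph{Part (b).} For $g\ge2$ vectors, the table just described has at most $g^{K_3/\gamma^2}$ cells, where $K_3\ge1$ is an absolute constant. Put $g=\lfloor k^{\rho\gamma^2/K_3}\rfloor$ and split the dataset into $\lceil k/g\rceil$ groups of size at most $g$. Build one table for each group, using the same hyperplanes for all groups. If $g=1$, the table is just the group's single index. There are at most $k^{1+\rho}$ entries in total, and we regard each as a singleton list.

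The query selects one entry per group, so its cost is $T=\lceil k/g\rceil\le4k^{1-\rho\gamma^2/K_3}$. Apply Lemma~\ref{lem:sig} to a group containing a maximizer. With probability at least $0.99$, some selected index is within $\gamma$ of optimal. We also store for each hypothesis a second signature of $O(\gamma^{-2}\log k)$ bits, built from independent hyperplanes. Among the selected indices, we return one whose second signature is nearest to that of $q$. With probability at least $0.99$ this loses at most another $\gamma$. The overall success probability is at least $0.97$.

\emph{Implementation.} The polynomials depend only on $n,s,\eps$, and only $\poly(R)$ values $\theta\le M$ occur. Each can be found by a linear program that imposes \eqref{eq:poly} on a grid of spacing $M^{-6}$. Markov's inequality for the derivative of a polynomial extends the bound to $[0,1]$ with a larger absolute constant.

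The hyperplanes and signatures occupy $O((nK+k)\gamma^{-2}\log k)\le e^{O(R)}nk\log k$ words. Preprocessing takes time $\poly(k)$, because $e^{O(R)}\le\poly(n)$ and $n\le k$. A query computes the $n\cdot\poly(R)$ possibly nonzero entries of $q$ and both of its signatures in time $e^{O(R)}n\log k$. It then spends $O(\gamma^{-2}\log k)$ time on each of the $T$ selected indices.
\end{proof}

\end{document}
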